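# Which Unknown Loads Hide the Source of a Sensorless AC-DC Converter?

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sensorless power factor compensation recovers the source voltage and the input current of an AC-DC boost converter from its output voltage, usually with a model of the load. This paper lets the load be an arbitrary unknown static characteristic and asks when a steady state still determines the source. The converter is averaged and lossless, with known inductance, capacitance and line frequency. At unity power factor, a sinusoidal source of known phase is undetermined exactly when the load power is constant over the ripple range. If the phase is unknown too, the exceptional load powers are exactly $Gv^2+P$. For a load power $Gv^2+I_Lv+P$, the source is determined among all finite sums of odd harmonics if and only if $I_L\neq0$. An estimator using the output voltage and its derivative converges exponentially whenever the converter approaches a non-exceptional steady state. Under a slope condition on the load, it gives local exponential regulation. In the exceptional cases, no controller that leaves the operating point undisturbed is robust to small changes of source and load.

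## I. INTRODUCTION

A single-phase full-bridge boost converter feeding a static load has the averaged model

$$L\frac{di}{dt}=-uv+v_i(t),\tag{1}$$

$$C\frac{dv}{dt}=ui-\frac{p(v)}{v}.\tag{2}$$

Here $i$ is the inductor current, $v>0$ the output voltage, $u\in[-1,1]$ the control signal and $v_i$ the source voltage. The load absorbs the power $p(v)$. Power factor compensation (PFC) must make $i$ proportional to $v_i$ while holding the root-mean-square value of $v$ at a set point $V_d$.

Tavan and Sabahi [1] take $p(v)=Gv^2$ and $v_i=E\sin\omega t$, and estimate $i$, $E$ and $G$ from $v$. They combine the estimates with a controller from [2]. Their companion work [3], extended in [4], estimates the phase and amplitude of the source. Other loads have been treated with more sensors: the load current is measured in [5], and the input current in [6]. For DC-DC converters, which have no input waveform to shape, voltage feedback alone gives local regulation with a class of nonlinear loads [7].

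In [1], the "unknown load" is one unknown number. What can still be estimated if the whole function $p$ is unknown? The output voltage ripples, so it visits each level once while rising and again while falling, and a static load absorbs the same power on both visits. Comparing the two visits eliminates the load. The question is whether it also eliminates the information about the source. To our knowledge, this has not been studied.

The main contribution is the following classification at unity power factor. In every row, the true load must be told apart from *all* continuous loads, and the condition refers to the range swept by $v$.

| Unknown in the source | True load | The source is undetermined exactly when |
|---|---|---|
| amplitude of a sinusoid | any $C^1$ load | $p(v)=P$ |
| amplitude and phase of a sinusoid | any $C^1$ load | $p(v)=Gv^2+P$ |
| any finite number of odd harmonics | $p(v)=Gv^2+I_Lv+P$ | $I_L=0$ |

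The exceptions are thus built from the two usual test loads, the resistor and the constant power load. Section III gives an estimator with no load model and proves the classification. Section IV shows that, under a slope condition, the same classification decides whether local robust PFC without probing is possible.

## II. PROBLEM STATEMENT

The constants $L,C,\omega$ and the signals $u,v$ are known. The load $p$ is an unknown $C^1$ function. Let $T=2\pi/\omega$, let $\langle\cdot\rangle$ denote the mean over a period, and let $j=\sqrt{-1}$. With

$$z:=\tfrac12Cv^2,\qquad w:=uv,\qquad q(z):=p(v),$$

the model becomes

$$L\frac{di}{dt}=v_i-w,\qquad \dot z=wi-q(z).\tag{3}$$

The source lies in a known finite-dimensional space $\mathcal S$ of real trigonometric polynomials with only odd harmonics of $\omega$. The setting of [1] is $\mathcal S_0:=\mathbb R\sin\omega t$. For odd $N$, the space $\mathcal S_N$ consists of all such polynomials of order at most $N$.

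*Definition 1:* A *steady state* is a solution $(u_s,i_s,v_s)$ in which $i_s$ is a trigonometric polynomial with only odd harmonics, $v_s$ has period $T/2$, $\langle v_ii_s\rangle>0$ and $|u_s|<1$. It is an *operating point* if, in addition, $i_s=\gamma v_i$ for a constant $\gamma>0$ and $\langle v_s^2\rangle=V_d^2$. The *ripple range* is the range of $v_s$, or of $z_s$.

In a steady state, $w_s(t+T/2)=-w_s(t)$, so $w_s$ has a zero. The trigonometric polynomial $F:=w_si_s$ has a zero and a positive mean, and is therefore nonconstant. Since

$$\dot z_s+q(z_s)=F,\tag{4}$$

$z_s$ is not constant on any interval.

Write $v_i=\varphi^\top\theta$, where the entries of $\varphi$ form a basis of $\mathcal S$. Let $\mu$ be the zero-mean primitive of $\varphi/L$, and put $\psi:=\operatorname{col}(1,\mu)$. Suppose that a second converter, with a source in $\mathcal S$ and a continuous load $q+h$, has the same signals $u_s,v_s$. By (3), its current is $i_s+\tilde i$, where

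$$\tilde i=\psi^\top e,\qquad w_s\tilde i=h(z_s)\tag{5}$$

for a constant vector $e$. Conversely, (5) gives a whole family of converters with these signals:

$$i_s+\epsilon\tilde i,\qquad v_i+\epsilon L\frac{d\tilde i}{dt},\qquad q+\epsilon h,\qquad\epsilon\in\mathbb R.\tag{6}$$

*Definition 2:* A steady state is *blind* for $\mathcal S$ if (5) holds for some $e\ne0$ and some continuous $h$.

*Remark 1:* The right side of (5) has period $T/2$, so the constant term of $\tilde i$ vanishes. Hence the converters (6) have different sources, and no estimator can tell them apart.

*Remark 2:* If all loads are resistors, then $h$ is a multiple of $z$, and a zero of $w_s$ forces $h=0$. This is the role of the sign change of $u_sv_s$ in [1]. For a general load, a zero of $w_s$ only gives a zero of $h$.

## III. ESTIMATOR DESIGN

### A. Design procedure

On the window $W_n=[nT,(n+1)T]$, hold the estimate $\hat\theta_n$ fixed and integrate

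$$L\frac{d\hat i}{dt}=\varphi^\top\hat\theta_n-w.\tag{7}$$

Then $i-\hat i=\psi^\top\bar\eta_n$ on $W_n$, for a constant vector $\bar\eta_n=\operatorname{col}(\bar\iota_n,\theta-\hat\theta_n)$. This reduction of state estimation to parameter estimation follows [8]. From (3),

$$y:=\dot z-w\hat i=w\psi^\top\bar\eta_n-q(z).\tag{8}$$

Equation (8) is a partially linear regression. Its unknown function can be removed by projection, as in [9]. Let $\Pi_n$ be the orthogonal projection of $L^2(W_n)$ onto the orthogonal complement of $\{h(z):h\text{ continuous}\}$. It subtracts from a signal its conditional mean given the voltage. Define

$$M_n:=\int_{W_n}\Pi_n(w\psi)\,\Pi_n(w\psi)^\top dt,\qquad b_n:=\int_{W_n}y\,\Pi_n(w\psi)\,dt.$$

Both are computed from $u$, $v$ and $\dot v$. For every load, $b_n=M_n\bar\eta_n$ and

$$e^\top M_ne=\inf_h\|w\psi^\top e-h(z)\|^2_{L^2(W_n)}.\tag{9}$$

Fix $k>0$ and let $\mathcal I$ be the identity matrix. At the end of $W_n$, compute $\Delta_n=\operatorname{col}(\Delta^\iota_n,\Delta^\theta_n):=k(\mathcal I+kM_n)^{-1}b_n$ and update

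$$\hat\theta_{n+1}=\hat\theta_n+\Delta_n^\theta,\qquad \hat i\leftarrow\hat i+\psi(0)^\top\Delta_n.\tag{10}$$

The error then obeys

$$\bar\eta_{n+1}=\bar\eta_n-\Delta_n=(\mathcal I+kM_n)^{-1}\bar\eta_n.\tag{11}$$

In particular, $|\bar\eta_n|$ never increases, whatever the control signal.

### B. Stability analysis

The functions $h$ in (9) satisfy no common bound, so it is not evident that positivity of $M_n$ survives small changes of $z$. The next lemma settles this point.

*Lemma 1:* Let $z\in C^1[0,T]$ be constant on no interval, and let $Q$ be continuous. Suppose that $z_l\to z$ in $C^1$ and $h_l(z_l)\to Q$ in $L^2$, with each $h_l$ continuous. Then $Q=h(z)$ for a continuous $h$.

*Proof:* First let $t_1,t_2$ be interior points with $z(t_1)=z(t_2)=\ell$ and with $\dot z\neq0$ at both. For large $l$, the function $z_l$ has inverse branches $t_{1,l},t_{2,l}$ near these points, defined on a fixed interval $J$ around $\ell$. They converge uniformly to the inverse branches of $z$. A change of variable gives, for $a=1,2$,

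$$\int_J|Q(t_{a,l}(\zeta))-h_l(\zeta)|^2d\zeta\le\|\dot z_l\|_\infty\|Q-h_l(z_l)\|_{L^2}^2\to0.$$

Thus $Q$ agrees on the two limiting branches, and $Q(t_1)=Q(t_2)$.

Now take any level $\ell$. Let $U_+$ and $U_-$ be the closures of $\{z>\ell\}$ and $\{z<\ell\}$. They cover $[0,T]$, because $\{z=\ell\}$ has empty interior.

Suppose that $t_1,t_2\in U_+$ lie at level $\ell$. Given any neighbourhoods of these points, $z$ takes in each of them all values of some interval $(\ell,\ell+\epsilon)$. By Sard's theorem, one such value is regular and differs from $z(0)$ and $z(T)$. The first step and the continuity of $Q$ give $Q(t_1)=Q(t_2)$. The same holds for $U_-$.

If both sets are nonempty, they meet by connectedness, necessarily at level $\ell$. So $Q$ is constant on each level set, that is, $Q=h(z)$. The function $h$ is continuous because $z$ is a quotient map from $[0,T]$ onto its range. ∎

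*Proposition 1:* Let a steady state be non-blind for $\mathcal S$. There are $\delta,\nu>0$ such that $M_n\ge\nu\mathcal I$ whenever

$$\|z-z_s\|_{C^1(W_n)}+\|w-w_s\|_{C^0(W_n)}<\delta.\tag{12}$$

Consequently, if $u$ is continuous on each window and $(u,i,v)$ converges to this steady state, then $\hat\theta_n\to\theta$ and $\hat i-i\to0$ exponentially, from every initial estimate.

*Proof:* By periodicity, take $n=0$. If the bound fails, (9) gives $z_l\to z_s$ in $C^1$, $w_l\to w_s$ uniformly, unit vectors $e_l\to e$ and continuous functions $h_l$ such that $w_l\psi^\top e_l-h_l(z_l)\to0$ in $L^2$. Lemma 1 with $Q=w_s\psi^\top e$ then gives (5), a contradiction.

For the last assertion, (3) shows that (12) holds for all large $n$. Then (11) contracts by at least the factor $1/(1+k\nu)$. ∎

### C. Blind loads for a sinusoidal source

*Proposition 2:* Consider a steady state with $v_i=E\sin\omega t$ and $i_s=I_s\sin(\omega t-\Delta\rho)$, where $E,I_s>0$ and $|\Delta\rho|<\pi/2$.

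(a) It is blind for $\mathcal S_1$ if and only if $p(v)=Gv^2+P$ on the ripple range, for some real $G,P$.

(b) It is blind for $\mathcal S_0$ if and only if $p$ has this form and

$$G=C\omega\tan\Delta\rho.\tag{13}$$

In particular, an operating point is blind for $\mathcal S_0$ if and only if $p$ is constant on the ripple range.

*Proof:* Suppose that the steady state is blind for $\mathcal S_1$. By Remark 1, $\tilde i$ is a nonzero sinusoid. So is $w_s$. Hence

$$h(z_s(t))=c_0+c_1\cos2\omega(t-t_0),\qquad c_1\neq0.$$

Put $z_\pm(r):=z_s(t_0\pm r)$ for $0\le r\le T/4$. Both satisfy $h(z_\pm(r))=c_0+c_1\cos2\omega r$, which is injective in $r$. So $z_+$ and $z_-$ are strictly monotone. They agree at $r=0$ and, by periodicity, at $r=T/4$. They therefore have the same range, and $h$ is injective on it. It follows that $z_+=z_-$.

Thus $q(z_s)$ is even and $\dot z_s$ is odd in $r=t-t_0$. Write $F=F_0+F_1\cos2\omega r+F_2\sin2\omega r$. The odd and even parts of (4) are

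$$\dot z_s=F_2\sin2\omega r,\qquad q(z_s)=F_0+F_1\cos2\omega r.$$

Since $z_s$ is nonconstant, $F_2\ne0$. By the first equation, $\cos2\omega r$ is an affine function of $z_s$. By the second, $q$ is affine on the ripple range. This proves that the form $Gv^2+P$ is necessary in (a), and hence also in (b).

Now let $p(v)=Gv^2+P$ on the ripple range. Denote the phasors of $w_s,i_s,\tilde i$ by $\mathbf W,\mathbf I,\tilde{\mathbf I}$, with the convention $w_s=\operatorname{Re}(\mathbf We^{j\omega t})$. By (4), $v_s^2$ is a constant plus a second harmonic with phasor

$$\frac{\mathbf W\mathbf I}{2(G+jC\omega)}.$$

The product $w_s\tilde i$ is a constant plus a second harmonic with phasor $\mathbf W\tilde{\mathbf I}/2$. To be a function of $v_s$, it must be even about a maximum of $v_s$. So its phasor must be a real multiple of the preceding one, and this is also sufficient. The solutions of (5) for $\mathcal S_1$ are therefore exactly

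$$\tilde{\mathbf I}=\frac{\epsilon\,\mathbf I}{G+jC\omega},\qquad h=\epsilon v^2+\text{const},\qquad\epsilon\in\mathbb R.\tag{14}$$

This proves (a). The corresponding change of source has the phasor

$$jL\omega\tilde{\mathbf I}=\epsilon L\omega\,\frac{C\omega+jG}{G^2+C^2\omega^2}\,\mathbf I.$$

For $\epsilon\neq0$, this change lies in $\mathcal S_0$ if and only if $(C\omega+jG)e^{-j\Delta\rho}$ is real, which is (13). ∎

*Remark 3:* A constant power load can be mistaken for a pure resistor. Take an operating point with $p=P$ and $I_s=2P/E$, and suppose that $2CV_d^2>LI_s^2$. Set

$$G'=\frac{P}{V_d^2-LI_s^2/(2C)},\qquad E'=E+\frac{LI_sG'}{C}.$$

By (14) with $\epsilon=G'$, the same $u_s,v_s$ occur for the source $E'\sin\omega t$, a load $G'v^2+P'$ and the current

$$I_s\Big(\sin\omega t-\frac{G'}{C\omega}\cos\omega t\Big).$$

The mean power is $E'I_s/2=G'V_d^2$, so $P'=0$.

For example, take $E=150$ V, $V_d=200$ V, $P=450$ W, $\omega=100\pi$ rad/s, $L=2.13$ mH and $C=100\ \mu$F. The second converter has a 151.5 V source and an 88 Ω load, and its current lags by about 20°. With $C=1100\ \mu$F, the lag is about 1.9°.

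### D. Blind loads for unknown harmonics

The symmetry argument above fails when $\tilde i$ may contain higher harmonics. For loads that are sums of powers of $v$, it can be replaced by continuation to complex time.

*Proposition 3:* Consider an operating point whose source has highest harmonic $m$, which is odd. On the ripple range, let $p(v)=\sum c_\alpha v^\alpha$ be a finite sum with distinct real exponents $\alpha\ge0$ and nonzero real coefficients.

(a) If all exponents lie in $\{0,2\}$, the operating point is blind for $\mathcal S_N$ whenever $N\ge2m^2-m$.

(b) Otherwise, let $\beta$ be the largest exponent outside $\{0,2\}$. If

$$m\min\{\beta/2,\,2/\beta\}\notin\mathbb Z,\tag{15}$$

the operating point is non-blind for every $\mathcal S_N$ with $N\ge m$.

Condition (15) always holds if $m=1$, if $\beta=1$, or if $\beta$ is irrational.

*Proof:* Put $\tau=2\omega t$ and $x=e^{j\tau}$, and regard $z=z_s$ as a function of $\tau$. The $m$-th harmonic of $w_s=v_i-L\gamma\dot v_i$ is that of $v_i$ times $1-jm\omega L\gamma\ne0$. Hence $F$ is a Laurent polynomial in $x$ of degree exactly $m$.

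(a) Write $w_s=e^{-jm\omega t}W(x)$, where $W$ is a polynomial of degree $m$. Its roots $x_1,\dots,x_m$, listed with multiplicity, are nonzero. Since $q$ is affine, comparing Fourier coefficients in (4) shows that $z=Z(x)$ is a Laurent polynomial of degree $m$. Let

$$h(\zeta):=\prod_{l=1}^m\big(\zeta-Z(x_l)\big).$$

Because $w_s$ and $z$ are real, the roots are invariant under $x\mapsto1/\bar x$, and $Z(1/\bar x)=\overline{Z(x)}$. So $h$ has real coefficients. Each factor $Z(x)-Z(x_l)$ is divisible by $x-x_l$. Therefore $\tilde i:=h(z)/w_s$ is a nonzero real trigonometric polynomial with odd harmonics and order $2m^2-m$. This gives (5).

(b) Suppose that (5) holds with $e\neq0$. Then $Q:=w_s\tilde i=h(z)$ has a zero but is not identically zero. It is therefore a real trigonometric polynomial in $\tau$ of some degree $n\ge1$. Write $Q=\hat Q(x)$. Equation (4) reads

$$2\omega z'+gz+P+r(z)=F,\tag{16}$$

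where $g$ and $P$ are real, possibly zero, and $r$ collects the powers of $z$ other than $z^0$ and $z^1$. The largest exponent in $r$ is $a:=\beta/2\ne1$. Since $z>0$, the solution $z$ is real analytic.

*Step 1: $z'$ is algebraic in $x$.* We pair instants of equal voltage by an involution, a device familiar from the study of period functions [10]. Near a maximum $\tau_0$, the difference $z(\tau_0)-z$ is an even power of a real analytic local coordinate $\chi$. Then $\sigma:=\chi^{-1}\circ(-\chi)$ is analytic, with $z\circ\sigma=z$ and $\sigma'(\tau_0)=-1$.

Subtract (16) at $\sigma(\tau)$ from (16) at $\tau$. The load terms cancel, and $z'\circ\sigma=z'/\sigma'$. Thus

$$2\omega z'=\frac{\sigma'}{\sigma'-1}\,(F-F\circ\sigma).\tag{17}$$

Since $Q=h(z)$, we also have $Q\circ\sigma=Q$. So $\xi:=e^{j\sigma}$ solves the algebraic equation $\hat Q(\xi)=\hat Q(x)$. Moreover, $\sigma'=(x/\xi)\,d\xi/dx$. By (17), $z'$ is a rational function of $x$, $\xi$ and $d\xi/dx$, with a denominator that does not vanish identically.

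*Step 2: every branch of $z'$ is meromorphic at $x=\infty$.* The function $\hat Q$ has poles of order $n$ at $\infty$ and at $0$. Near these points, write $\hat Q=\Phi_\infty^n$ and $\hat Q=\Phi_0^n$, where each $\Phi$ has a simple pole and is locally invertible. For large $|x|$, the $2n$ functions

$$\Phi_\infty^{-1}\big(\varsigma\,\Phi_\infty(x)\big),\qquad\Phi_0^{-1}\big(\varsigma\,\Phi_\infty(x)\big),\qquad\varsigma^n=1,$$

are distinct solutions of $\hat Q(\xi)=\hat Q(x)$. This equation has degree $2n$, so there are no others. Each is single-valued and meromorphic at $\infty$. By Step 1, so is each branch of $z'$.

*Step 3: continuation.* Continue $z$, as a primitive of $z'$, into a half-plane $\operatorname{Im}\tau<-\tau_1$ with $\tau_1$ large. Use a path that avoids the discrete singularities of $z'$. By Step 2, in this half-plane

$$z=Z(x)+c\tau,\tag{18}$$

where $c$ is constant and $Z$ is meromorphic at $\infty$.

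The zeros of $z$ are isolated. We may therefore adjust the path to avoid them, and extend it by a downward vertical ray that contains none. The powers of $z$ continue along this path, and (16) remains valid. On the ray, $|x|\to\infty$ and $|\tau|=O(\log|x|)$. Also, $|z^b|=|z|^b$ for every real $b$, whichever branch is reached.

*Step 4: growth on the ray.* Write $f_1\asymp f_2$ if $|f_1/f_2|$ is eventually bounded above and away from zero. If $Z$ had no pole at $\infty$, the left side of (16) would be bounded by a power of $\log|x|$. This is impossible because $F\asymp|x|^m$. So $Z$ has a pole of some order $d\ge1$. Since $2j\omega d+g\ne0$,

$$2\omega z'+gz+P\asymp|x|^d,\qquad r(z)\asymp|x|^{da}.$$

The two orders differ, so $m=\max\{d,da\}$.

By (16) and (18), we also have $r(z)=Y(x)-gc\tau$, with $Y$ meromorphic at $\infty$. Such a function can grow like $|x|^{da}$, with $da>0$, only if $da$ is an integer. Therefore $m\min\{a,1/a\}=\min\{d,da\}$ is an integer, contrary to (15). ∎

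*Remark 4:* On a compact voltage interval, any $C^1$ load can be approximated in $C^1$ by a polynomial plus a small higher power with irrational exponent. So a dense set of loads has no blind operating point, for any source and any $N$.

## IV. ADAPTIVE OUTPUT FEEDBACK CONTROL

On $W_n$, put $\hat v_i=\varphi^\top\hat\theta_n$ and $i_d=\gamma_n\hat v_i$. With gains $K,\kappa>0$, apply

$$u=\operatorname{sat}\Big(\frac1v\Big[\hat v_i-L\frac{di_d}{dt}+K(\hat i-i_d)\Big]\Big),\tag{19}$$

$$\gamma_{n+1}=\gamma_n+\kappa\Big(\frac12CV_d^2-\frac1T\int_{W_n}z\,dt\Big),\tag{20}$$

where sat clips to $[-1,1]$. When unsaturated, (19) sets to zero the certainty-equivalent form of the current-loop error used in [1], [2]. Equation (20) is low-gain integral action [11]. It replaces the feedforward of an estimated conductance.

The following requirement is a version of structurally stable regulation [12]. Distances between loads are measured in $C^1$ on a fixed compact neighbourhood of the ripple range.

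*Definition 3:* Fix a nominal source, load and operating point. Consider a causal controller with a given initial state, which generates $u$ from time and the past of $v$. It is a *robust regulator* if the following hold.

(R1) The operating point is a closed-loop solution for the nominal converter.

(R2) For all sources in $\mathcal S$, loads and initial values $(i(0),v(0))$ close enough to the nominal ones, every closed-loop solution converges to an operating point of the perturbed converter.

Condition (R1) excludes probing signals at the operating point. The negative result below depends on it, since a deliberate transient can separate the converters (6).

*Assumption 1:* On the ripple range, $0\le q'<1/(L\gamma)$.

This says that the load power does not decrease with voltage and that its slope is moderate. For the converter and resistor of [3], $L\gamma q'\approx0.002$.

*Proposition 4:* (a) Let an operating point be non-blind for $\mathcal S$ and satisfy Assumption 1, with $q$ nonconstant on the ripple range. For all $k,K>0$ and all sufficiently small $\kappa>0$, the controller (7), (10), (19), (20), initialized at the nominal values, is a robust regulator. The convergence is exponential, and it persists under small changes of the controller's initial state.

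(b) If an operating point satisfies (5) with $e\neq0$ and $h\in C^1$, no robust regulator exists.

*Proof:* (a) Property (R1) is immediate. Let $X_n=\operatorname{col}(i(nT),z(nT),\gamma_n)$. Since $|u_s|<1$, the saturation is inactive near the operating point. Substituting $\hat i=i-\psi^\top\bar\eta_n$, and expressing $\hat\theta_n$ through $\bar\eta_n$, gives a period map

$$X_{n+1}=\mathcal F(X_n,\bar\eta_n;\theta,q).$$

This map and its derivatives in $(X,\bar\eta)$ are jointly continuous in all arguments, with the $C^1$ topology on $q$.

First take $\bar\eta=0$ and the nominal converter. Within a window,

$$L\frac{d}{dt}(i-\gamma_nv_i)=-K(i-\gamma_nv_i).\tag{21}$$

Put $a(t):=q'(z_s(t))$, so that $a\ge0$ and $\langle a\rangle>0$. The Jacobian in $X$ has the form

$$\begin{bmatrix}A&b\\-\kappa c^\top&1-\kappa d\end{bmatrix},$$

where $A,b,c,d$ do not depend on $\kappa$. The matrix $A$ is triangular, with eigenvalues $e^{-KT/L}$ and $e^{-T\langle a\rangle}$. At $\kappa=0$, the remaining eigenvalue is 1 and is simple. For small $\kappa$, it equals

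$$1-\kappa S+O(\kappa^2),\qquad S:=d+c^\top(\mathcal I-A)^{-1}b.$$

The number $S$ is the derivative of $\langle z\rangle$ along the branch of periodic solutions with frozen $\gamma$. On that branch, $i=\gamma v_i$ by (21), and

$$\dot z+q(z)=\gamma v_i^2-\tfrac12L\gamma^2\frac{d}{dt}v_i^2.$$

Hence $\zeta:=\partial z/\partial\gamma$ satisfies $\dot\zeta+a\zeta=v_i^2-L\gamma\,d(v_i^2)/dt$. Define the periodic function

$$\lambda(t):=\int_t^\infty\exp\Big(-\int_t^ra\Big)dr.$$

It satisfies $\dot\lambda=a\lambda-1\ge-1$ and $\lambda\ge1/\max a>L\gamma$. Integration by parts gives

$$S=\langle\zeta\rangle=\langle\lambda(\dot\zeta+a\zeta)\rangle=\langle v_i^2(\lambda+L\gamma\dot\lambda)\rangle>0.$$

So the Jacobian has spectral radius below one for small $\kappa>0$. Fix such a $\kappa$.

By the implicit function theorem, $\mathcal F(\cdot,0;\theta,q)$ has a fixed point $X^*$ that depends continuously on $(\theta,q)$ near the nominal pair. By (20) and (21), its solution has $\langle v^2\rangle=V_d^2$ and $i=\gamma^*v_i$. The functions $z(t)$ and $z(t+T/2)$ solve the same scalar equation. Their difference changes sign under a half-period shift, so it has a zero, and by uniqueness it vanishes identically. Thus $X^*$ is an operating point.

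In a suitable norm, there are $\varrho<1$ and $c_0$ such that

$$\|X_{n+1}-X^*\|\le\varrho\|X_n-X^*\|+c_0|\bar\eta_n|\tag{22}$$

throughout a neighbourhood of the nominal data. By (11), $|\bar\eta_n|\le|\bar\eta_0|$. For small initial errors, induction gives

$$\|X_n-X^*\|\le\|X_0-X^*\|+\frac{c_0|\bar\eta_0|}{1-\varrho}.$$

So, for small enough perturbations, (12) holds on every window relative to the nominal operating point. By Proposition 1, $\bar\eta_n$ decays exponentially. By (22), so does $X_n-X^*$, and hence so does the error within the windows.

(b) Suppose that a controller satisfies (R1). Connect it to the converter (6), started at $(i_s(0)+\epsilon\tilde i(0),v_s(0))$. Then $(u_s,i_s+\epsilon\tilde i,v_s)$ is a periodic closed-loop solution, because the controller receives the nominal measurements. For small $\epsilon$, (R2) would force this solution to be an operating point.

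Its current and source would then be proportional, so their Gram determinant would vanish. That determinant is a polynomial in $\epsilon$. Since $\langle\tilde i\,d\tilde i/dt\rangle=0$, the coefficient of $\epsilon^4$ is

$$L^2\langle\tilde i^{\,2}\rangle\big\langle(d\tilde i/dt)^2\big\rangle>0.$$

It therefore has at most four zeros, a contradiction. ∎

The functions $h$ constructed in Propositions 2 and 3 are polynomials. Combining those results with Proposition 4 gives the following.

*Corollary 1:* At an operating point satisfying Assumption 1, a robust regulator exists

1. for $\mathcal S_0$, if and only if $p$ is not constant on the ripple range;
2. for $\mathcal S_1$, if and only if $p$ is not of the form $Gv^2+P$ there;
3. for $p(v)=Gv^2+I_Lv+P$ and $\mathcal S_N$ with $N\ge2m^2-m$, if and only if $I_L\ne0$. Here $m$ is the highest harmonic of the nominal source.

Proposition 4(a) is local. For sinusoidal sources, false unsaturated regimes of period $T$ can also be excluded at any distance from the operating point.

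*Proposition 5:* Let $\mathcal S\subseteq\mathcal S_1$. Suppose that $p>0$ and that $p$ is not of the form $Gv^2+P$ on any interval. Consider a solution of the closed loop with (7), (10), (19), (20), in which $|u|<1$ and all converter and controller states have period $T$. Then it is an operating point, and its estimates are exact.

*Proof:* The error $\bar\eta_n=\bar\eta$ is constant, so $\Delta_n=0$ and $M_n\bar\eta=0$. By (7) and (19), $\hat i-i_d$ decays exponentially. Being periodic, it vanishes. Hence $w$ is a sinusoid, and $i$ is a sinusoid plus the constant $\bar\iota$.

The product $wi$ has a zero and the mean $\langle q(z)\rangle>0$. So $w\not\equiv0$, and $z$ is constant on no interval. By (9) and Lemma 1, $w\psi^\top\bar\eta=h(z)$ for a continuous $h$.

Let $D(t):=z(t)-z(t+T/2)$. It satisfies

$$\dot D+a_1(t)D=2\bar\iota w$$

with $a_1$ bounded. Since $D(t+T/2)=-D(t)$, it has a zero $t_0$. Evaluating $w\psi^\top\bar\eta=h(z)$ at $t_0$ and at $t_0+T/2$ gives $\bar\iota w(t_0)=0$.

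If $\bar\iota\ne0$, then $w(t_0)=0$, so $w$ has a fixed sign on $(t_0,t_0+T/2)$. Variation of constants gives $D(t_0+T/2)\ne0$, a contradiction. Thus $\bar\iota=0$ and $D\equiv0$.

The solution is now a sinusoidal steady state. After a time shift, Proposition 2(a) shows that it is non-blind, so $\bar\eta=0$. Finally, (20) gives $\langle v^2\rangle=V_d^2$. ∎

## V. CONCLUSION

The output ripple can identify the source without a load model. For a sinusoidal source at unity power factor, the only exceptions are constant power loads when the phase is known, and loads $Gv^2+P$ when it is not. A constant-current term added to these loads makes any finite number of odd harmonics identifiable. Under Assumption 1, the same conditions decide whether a robust regulator exists.

The estimator stores one period of data and uses $\dot v$. Its margin $\nu$ tends to zero near a blind steady state, and the effects of noise and losses have not been analysed. Closed-loop convergence is proved only locally. With unknown harmonics, loads outside Proposition 3 remain unclassified.
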